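\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fd}[2]{\frac{\delta #1}{\delta #2}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\mgl}{m\mathrm{g}l}
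\newcommand{\ellc}{\ell_{\tau,\sigma,\rho}}
\newcommand{\EP}{\mathrm{EP}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\title{Kinetic Shaping of Euler--Poincar\'e Mechanical Systems\\
with Broken Symmetry: Matching by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the matching theorem of Contreras and Ohsawa, under its original hypotheses.
The theorem concerns the Euler--Poincar\'e equations with advected parameters on a semidirect product $\mathsf{G}\ltimes V$, with a left-invariant kinetic energy and a control force acting along $V$.
Once the square is completed in the translational velocity, the three terms of the controlled kinetic energy telescope, so its coefficients never have to be computed.
The same identity turns their Lyapunov functions for a Lagrange top on a movable base and for a bottom-heavy ellipsoidal underwater vehicle into sums of squares.
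This recovers their stability and local convergence results, for the same gains, without evaluating a Hessian.
For the top it also gives an explicit domain of convergence.
\end{abstract}

\noindent\textbf{Key words.} Controlled Lagrangians; matching; kinetic shaping; advected parameters; semidirect product

\smallskip
\noindent\textbf{AMS subject classifications.} 37J25, 70E17, 70Q05, 93D05, 93D15

\section{Introduction}
\subsection{Motivating examples}
This paper aims to reduce the kinetic shaping theory of Contreras and Ohsawa~\cite{CoOh1} to one elementary identity.
Their theory was built for two systems: a top whose pivot sits on a base that can be pushed around, and an underwater vehicle whose center of mass lies below its center of buoyancy.
In both cases:
\begin{enumerate}
\item[(i)] a configuration is a point of $\SE(3)=\SO(3)\ltimes\R^3$, and gravity destroys the invariance under this group;
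\item[(ii)] the control is a force, and no torque is available;
\item[(iii)] the kinetic energy contains a cross term between the angular and the translational velocity.
\end{enumerate}
The identity we use is the completion of the square that absorbs this cross term.

\subsection{Controlled Lagrangians}
In the method of controlled Lagrangians~\cite{BlLeMa2000,BlChLeMa2001} one looks for a feedback under which the closed loop is again Lagrangian; see \cite{ChBlLeMaWo2002} for its relation to the Hamiltonian approach.
Bloch, Leonard, and Marsden~\cite{BlLeMa2001} treated the Euler--Poincar\'e equations using a family of kinetic energies $K_{\tau,\sigma,\rho}$, subject to two matching conditions on the matrices $\tau,\sigma,\rho$.
The main theorem of Contreras and Ohsawa~\cite[Theorem~4.1]{CoOh1} carries this over to semidirect products with advected parameters, at the price of a third condition.
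Potential shaping and nonholonomic constraints were taken up in \cite{CoOh2} and \cite{GaOh}.

The proof in \cite{CoOh1} is elementary but computational.
It expands $K_{\tau,\sigma,\rho}$ in coordinates, collects three correction tensors $\Delta_{\alpha\beta}$, $\Delta_{i\beta}$, $\Delta_{ij}$, and solves in turn the equations that matching imposes on them.
We do not expand $K_{\tau,\sigma,\rho}$ at all.
Keeping the square completed has three benefits:
\begin{enumerate}
\item The correction tensors and their equations are replaced by one telescoping sum, \eqref{eq:telescope}.
The matching theorem (Theorem~\ref{thm:matching}) then follows by a substitution.
The proof takes two paragraphs and invokes no outside result.
\item For the two examples, the leading principal minors of the $9\times9$ Hessians in \cite[\S5]{CoOh1} are replaced by explicit sums of squares (Section~\ref{sec:stability}).
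\item Convergence under the dissipative controls of \cite[\S6]{CoOh1} follows without the case distinction of \cite[Appendix~B]{CoOh1} (Section~\ref{sec:asymptotic}).
\end{enumerate}

We note that the ingredients are known.
The completed square is the Kaluza--Klein form of the kinetic energy, on which the construction in \cite{BlLeMa2000,BlLeMa2001} is based.
That the first two matching conditions only change the translational block of the mass matrix is remarked in \cite[\S4.3]{CoOh1}, as an outcome of the computation there, and our final substitution is their comparison of the two systems, applied to a single term.
The Lyapunov functions and the control laws below are theirs as well, written in other variables.
What we contribute is the shorter route to these results.

The closest other work is that of Hochgerner.
In \cite[\S2.D]{Ho2}, which deals with direct products without advected parameters, he writes $K_{\tau,\sigma,\rho}$ in Kaluza--Klein form, expands it into a block matrix, and identifies the conditions of \cite{BlLeMa2001} with the preservation of two of the blocks.
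In \cite{Ho1} he starts from the control force and obtains necessary and sufficient Hamiltonian matching conditions, including for semidirect products, by way of connections on principal bundles.

\section{Semidirect Product Lie Groups}
This section and the next fix the setting of \cite{CoOh1} in index-free notation.
All vector spaces are real and finite-dimensional.

A representation $\lambda$ of a Lie group $\mathsf{G}$ on $V$ defines the group $\mathsf{S}=\mathsf{G}\ltimes V$ with product $(g_1,x_1)(g_2,x_2)=(g_1g_2,\lambda(g_1)x_2+x_1)$.
Elements of its Lie algebra are written $(\xi,v)\in\mathfrak{g}\times V$, and $\lambda'$ is the induced representation of $\mathfrak{g}$ on $V$.
The momentum map $\mathbf{J}\colon V\times V^*\to\mathfrak{g}^*$ is given by
\begin{equation}\label{eq:J}
  \ip{\mathbf{J}(v,p)}{\eta}=\ip{p}{\lambda'(\eta)v}\qquad(\eta\in\mathfrak{g}).
\end{equation}
For $\SE(3)$, with the usual identifications, $\lambda'(\bOmega)\bv=\bOmega\times\bv$, $\lambda'(\bOmega)^*\bP=\bP\times\bOmega$, and $\mathbf{J}(\bv,\bP)=\bv\times\bP$.

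\section{Euler--Poincar\'e Equation with Advected Parameters}
\subsection{Reduced Lagrangian}
If $Q$ is a symmetric linear map from a vector space to its dual, we write $Q[z]:=\ip{Qz}{z}$.
When $Q$ is invertible, $Q[Q^{-1}p]=Q^{-1}[p]$.

A left-invariant kinetic energy on $\mathsf{S}$ has three constant blocks: a symmetric map $A\colon\mathfrak{g}\to\mathfrak{g}^*$, a map $B\colon\mathfrak{g}\to V^*$, and a symmetric invertible map $M\colon V\to V^*$.
They are denoted by $\mathbb{G}_{\alpha\beta}$, $\mathbb{G}_{i\beta}$, and $\mathbb{G}_{ij}$ in \cite{CoOh1}.
We shall vary the last block, so for any symmetric $N\colon V\to V^*$ we set
\begin{equation}\label{eq:K}
  K_N(\xi,v):=\tfrac12A[\xi]+\ip{b}{v}+\tfrac12N[v],
  \qquad b:=B\xi .
\end{equation}
The advected parameter $\Gamma$ lies in $X^*$, where $X$ carries a representation $\kappa$ of $\mathsf{S}$.
Given a smooth potential $U\colon X^*\to\R$, the reduced Lagrangian is
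\[
  \ell(\xi,v,\Gamma):=K_M(\xi,v)-U(\Gamma).
\]

\subsection{Equations of Motion}
Define $\mathbf{K}=(\mathbf{K}_{\mathfrak{g}^*},\mathbf{K}_{V^*})\colon X\times X^*\to\mathfrak{g}^*\times V^*$ by $\ip{\mathbf{K}(y,\Gamma)}{(\xi,v)}=\ip{\Gamma}{\kappa'(\xi,v)y}$.
Under a $V^*$-valued force $u$, the Euler--Poincar\'e equations with advected parameters~\cite{HoMaRa1998,CoOh1} read
\begin{equation}\label{eq:EP}
\begin{aligned}
  \frac{d}{dt}\fd{\ell}{\xi}
  &=\ad_\xi^*\fd{\ell}{\xi}-\mathbf{J}\Bigl(v,\fd{\ell}{v}\Bigr)
    +\mathbf{K}_{\mathfrak{g}^*}\Bigl(\fd{\ell}{\Gamma},\Gamma\Bigr),\\
  \frac{d}{dt}\fd{\ell}{v}
  &=\lambda'(\xi)^*\fd{\ell}{v}+\mathbf{K}_{V^*}\Bigl(\fd{\ell}{\Gamma},\Gamma\Bigr)+u,\\
  \dot\Gamma&=\kappa'(\xi,v)^*\Gamma ,
\end{aligned}
\end{equation}
where $\delta\ell/\delta\xi$, $\delta\ell/\delta v$, and $\delta\ell/\delta\Gamma$ are the partial differentials of $\ell$.
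We call this system $\EP(\ell,u)$, and use the same notation for any other Lagrangian and force.

\section{Controlled Lagrangian and Matching}
\subsection{Controlled Lagrangian}
Let $\tau\colon\mathfrak{g}\to V$ be linear, and let $\sigma,\rho\colon V\to V^*$ be symmetric and invertible; no definiteness is assumed.
The controlled Lagrangian of \cite{BlLeMa2001,CoOh1} is $\ellc:=K_{\tau,\sigma,\rho}-U$, where
\begin{equation}\label{eq:ansatz}
  K_{\tau,\sigma,\rho}(\xi,v):=K_M(\xi,v+\tau\xi)+\tfrac12\sigma[\tau\xi]
  +\tfrac12(\rho-M)[v+\tau\xi+M^{-1}b].
\end{equation}
Our only tool is the completed square in \eqref{eq:K}: for invertible $N$,
\begin{equation}\label{eq:square}
  2K_N(\xi,v)=A[\xi]-N^{-1}[b]+N[v+N^{-1}b].
\end{equation}

\subsection{Matching Condition}
Put $D:=M-\rho$.
The matching conditions of \cite{CoOh1} are
\begin{gather}
  \tau=(\rho^{-1}-M^{-1})B, \tag{MC1}\label{MC1}\\
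  \sigma^{-1}=M^{-1}-\rho^{-1}, \tag{MC2}\label{MC2}\\
  \ip{Dv}{\lambda'(\eta)v'}=-\ip{Dv'}{\lambda'(\eta)v}
  \quad\text{for all }\eta\in\mathfrak{g}\text{ and }v,v'\in V. \tag{MC3}\label{MC3}
\end{gather}
Assume that they hold.
The next two paragraphs are the whole proof of the theorem.

\medskip\noindent
\emph{The kinetic energy telescopes.}
By \eqref{MC1}, the vector $w:=v+\tau\xi+M^{-1}b$ equals $v+\rho^{-1}b$.
By \eqref{MC1} and \eqref{MC2}, $\tau\xi=-\sigma^{-1}b$, so $\sigma[\tau\xi]=\sigma^{-1}[b]=M^{-1}[b]-\rho^{-1}[b]$.
Using \eqref{eq:square} first with $N=M$ and then with $N=\rho$, we add up the three terms of \eqref{eq:ansatz}:
\begin{equation}\label{eq:telescope}
\begin{aligned}
  2K_{\tau,\sigma,\rho}
  &=\bigl(A[\xi]-M^{-1}[b]+M[w]\bigr)
   +\bigl(M^{-1}[b]-\rho^{-1}[b]\bigr)
   +\bigl(\rho[w]-M[w]\bigr)\\
  &=A[\xi]-\rho^{-1}[b]+\rho[w]=2K_\rho .
\end{aligned}
\end{equation}

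\noindent
\emph{The remainder is the control.}
Hence $\ell=\ellc+\tfrac12D[v]$.
Substitute this into \eqref{eq:EP}.
The summand $\tfrac12D[v]$ enters only by adding $Dv$ to $\delta\ellc/\delta v$.
In the first equation it contributes $-\mathbf{J}(v,Dv)$, which vanishes by \eqref{eq:J} and \eqref{MC3} with $v'=v$.
In the second it contributes $D\dot v$ on the left and $\lambda'(\xi)^*Dv$ on the right, which amounts to subtracting $D\dot v-\lambda'(\xi)^*Dv$ from $u$.
The third equation does not involve the Lagrangian.
We have proved:

\begin{theorem}[{Matching; \cite[Theorem~4.1]{CoOh1}}]\label{thm:matching}
Assume \eqref{MC1}--\eqref{MC3}, and let
\begin{equation}\label{eq:uk}
  u^{\rm k}:=(M-\rho)\dot v-\lambda'(\xi)^*(M-\rho)v .
\end{equation}
Then the controlled system $\EP(\ell,u^{\rm k})$ and the free system $\EP(\ellc,0)$ have the same solutions.
So do $\EP(\ell,u^{\rm k}+f)$ and $\EP(\ellc,f)$, for any additional force $f$.
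\end{theorem}

In components, \eqref{eq:uk} is $u^{\rm k}_i=(\mathbb{G}_{ij}-\rho_{ij})\dot v^j-\lambda^j_{\beta i}(\mathbb{G}_{jk}-\rho_{jk})\xi^\beta v^k$, the control law of \cite{CoOh1}.

\begin{remark}\label{rem:direct}
The second paragraph shows on its own that $\EP(\ell,u^{\rm k}+f)$ is equivalent to $\EP(K_\rho-U,f)$ for every symmetric $\rho$ satisfying \eqref{MC3}.
In this form neither $\rho$ nor $D$ has to be invertible.
\end{remark}

\begin{remark}
The theorem has a simple mechanical meaning.
For connected $\mathsf{G}$, condition \eqref{MC3} says that the form $D$ is $\mathsf{G}$-invariant.
Along a motion $(g(t),x(t))$ we have $\dot x=\lambda(g)v$, and therefore $\ellc=\ell-\tfrac12D[\dot x]$ and $u^{\rm k}=\lambda(g)^*D\ddot x$.
The control thus imitates the reaction of a particle of mass $-D$ attached at the point $x$.
\end{remark}

\begin{example}[$\mathsf{S}=\SE(3)$]\label{ex:SE3}
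Both systems of \cite{CoOh1} have
\[
  A=\diag(I_1,I_2,I_3),\quad M=\diag(m_1,m_2,m_3),\quad
  \bb=ml\,\bOmega\times\bchi,\quad U=\mgl\,\bchi\cdot\bGamma ,
\]
with positive constants $I_i,m_i,m,l,\mathrm{g}$.
Here $\bGamma$ is the upward vertical and $\bchi$ is the unit vector towards the center of mass, both in the body frame $\bE_1,\bE_2,\bE_3$.
For the top, of total mass $\bar m$ including the base, it is understood as in \cite{CoOh1} that the force $\bar m\mathrm{g}\bGamma$ is applied throughout to cancel the total weight.

The choice $D=\mathcal{K}\,\mathrm{Id}$ with $\mathcal{K}\in\R$ satisfies \eqref{MC3}.
It gives $\rho=\diag(\rho_1,\rho_2,\rho_3)$ with $\rho_i=m_i-\mathcal{K}$, and $\mathbf{u}^{\rm k}=\mathcal{K}(\dot\bv+\bOmega\times\bv)$.
By Remark~\ref{rem:direct}, the closed loop under the force $\mathbf{u}^{\rm k}+\bff$ is
\begin{equation}\label{eq:closed}
  \dot\bPi=\bPi\times\bOmega+\bP\times\bv-\mgl\,\bchi\times\bGamma,\qquad
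  \dot\bP=\bP\times\bOmega+\bff,\qquad
  \dot\bGamma=\bGamma\times\bOmega ,
\end{equation}
where $\bPi=A\bOmega+ml\,\bchi\times\bv$ and $\bP=\rho\bv+\bb$ are the partial derivatives of $K_\rho$.
\end{example}

\section{Stability Analysis}\label{sec:stability}
The rest of the paper is not needed for Theorem~\ref{thm:matching}.
It shows that \eqref{eq:square} also settles the applications in \cite{CoOh1}.

\subsection{The Energy as a Diagonal Form}
Let $E:=K_\rho+U$.
Since $\dot K_\rho=\bOmega\cdot\dot\bPi+\bv\cdot\dot\bP$, the triple products coming from \eqref{eq:closed} cancel in pairs, and
\begin{equation}\label{eq:rates}
  \dot E=\bv\cdot\bff,\qquad
  \frac{d}{dt}\norm{\bP}^2=2\,\bP\cdot\bff,\qquad
  \frac{d}{dt}\norm{\bGamma}^2=0 .
\end{equation}
From now on $\bchi=\pm\bE_3$, so that $\bb=\pm ml(\Omega_2,-\Omega_1,0)$.
For invertible $\rho$ we have $\bv+\rho^{-1}\bb=\rho^{-1}\bP$, and \eqref{eq:square} becomes
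\begin{equation}\label{eq:diag}
  2K_\rho=\sum_{i=1}^3\Bigl(\Lambda_i\Omega_i^2+\frac{P_i^2}{\rho_i}\Bigr),\qquad
  \Lambda_1=I_1-\frac{m^2l^2}{\rho_2},\quad
  \Lambda_2=I_2-\frac{m^2l^2}{\rho_1},\quad
  \Lambda_3=I_3 .
\end{equation}
For the gains used below, all $\rho_i$ and $\Lambda_i$ are nonzero.
Hence $K_\rho$ is nondegenerate, and for a smooth feedback $\bff$ the system \eqref{eq:closed} is a smooth differential equation on $\R^9$.
We list states as $(\bOmega,\bv,\bGamma)$, but compute in the linear coordinates $(\bOmega,\bP,\bGamma)$.

We use Lyapunov's theorem~\cite[Theorem~4.1]{Kh2002} in the following form: if a smooth function $\mathcal{E}\ge0$ does not increase along solutions, then each of its isolated zeros is a stable equilibrium.

\subsection{Heavy Top on Movable Base}
For the Lagrange top, $I_1=I_2$, $\bchi=\bE_3$, and $m_1=m_2=m_3=\bar m$.
Thus $\rho=\varrho\,\mathrm{Id}$ with $\varrho=\bar m-\mathcal{K}$.
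The spin $\Omega_3$ is constant whatever $\bff$ is, because the $\bchi$-component of the first equation in \eqref{eq:closed} reads
\[
  I_3\dot\Omega_3=(I_1-I_2)\Omega_1\Omega_2+(\bchi\times\bv)\cdot\bb+\bb\cdot(\bv\times\bchi)=0 .
\]

\begin{proposition}[{Stabilization of the top; \cite[\S5.2]{CoOh1}}]\label{prop:top}
For the Lagrange top with $0<\varrho<m^2l^2/I_1$ and $\bff=\bzero$, the state $(\Omega_0\bE_3,\bzero,\bE_3)$ is a stable equilibrium of \eqref{eq:closed} for every $\Omega_0\in\R$.
\end{proposition}

\begin{proof}
The hypothesis gives $a:=m^2l^2/\varrho-I_1>0$, and $\Lambda_1=\Lambda_2=-a$.
By \eqref{eq:diag},
\begin{equation}\label{eq:W}
\begin{aligned}
  W&:=\norm{\bP}^2/\varrho+I_3\Omega_3^2+\mgl\,(\norm{\bGamma}^2+1)-2E\\
   &\phantom{:}=a(\Omega_1^2+\Omega_2^2)+\mgl\,\norm{\bGamma-\bE_3}^2 .
\end{aligned}
\end{equation}
For any $\theta>0$, put
\begin{equation}\label{eq:Etop}
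  \mathcal{E}:=\theta W+\norm{\bP}^2/\varrho+(\Omega_3-\Omega_0)^2 .
\end{equation}
By \eqref{eq:rates} and the first line of \eqref{eq:W}, $\mathcal{E}$ is conserved.
By the second line, it is a sum of squares that vanishes only at the given state.
\end{proof}

\begin{remark}
The proof in \cite{CoOh1} uses a further invariant $E^0$, the energy of a top with fixed pivot under reversed and rescaled gravity.
It differs from $I_1W/(2a)$ by a function of $\Omega_3$ and $\norm{\bGamma}$.
So \eqref{eq:W} explains its conservation: it is a combination of the other invariants.
\end{remark}

\subsection{Underwater Vehicle}
The bottom-heavy vehicle is the case $\bchi=-\bE_3$ of Example~\ref{ex:SE3}.

\begin{proposition}[{Stabilization of the vehicle; \cite[\S5.3]{CoOh1}}]\label{prop:uwv}
For the bottom-heavy vehicle with
\begin{equation}\label{eq:gain}
  m_2<\mathcal{K}<\min\{m_3,\ m_1-m^2l^2/I_2\}
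\end{equation}
and $\bff=\bzero$, the state $(\bzero,v_0\bE_2,\bE_3)$ is a stable equilibrium of \eqref{eq:closed} for every $v_0\ne0$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:gain} says that $\rho_2<0<\rho_3$ and $\rho_1>m^2l^2/I_2$.
In particular, all $\Lambda_i$ are positive.
Let $p_0:=\rho_2v_0$ and $\theta>0$.
By \eqref{eq:rates}, the function
\begin{equation}\label{eq:Euwv}
  \mathcal{E}:=2E-\norm{\bP}^2/\rho_2+\mgl\,(\norm{\bGamma}^2+1)+\theta(\norm{\bP}^2-p_0^2)^2
\end{equation}
is conserved.
By \eqref{eq:diag},
\[
  \mathcal{E}=\sum_{i=1}^3\Lambda_i\Omega_i^2
  +\sum_{i=1,3}\Bigl(\frac1{\rho_i}-\frac1{\rho_2}\Bigr)P_i^2
  +\mgl\,\norm{\bGamma-\bE_3}^2+\theta(\norm{\bP}^2-p_0^2)^2 .
\]
Every coefficient is positive, so $\mathcal{E}\ge0$, and its only zeros are $(\bzero,\pm v_0\bE_2,\bE_3)$.
\end{proof}

\section{Asymptotic Stabilization}\label{sec:asymptotic}
\subsection{Dissipative Control}
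We now allow $\bff\neq\bzero$ and restrict to the invariant set $\norm{\bGamma}=1$.
By \eqref{eq:rates}, the functions \eqref{eq:Etop} and \eqref{eq:Euwv} both satisfy $\dot{\mathcal{E}}=2\,\by\cdot\bff$, where
\begin{equation}\label{eq:y}
  \by:=
  \begin{cases}
    (\bP+\theta\bb)/\varrho & \text{for the top},\\[2pt]
    \bv-\mu\bP,\quad \mu:=\rho_2^{-1}-2\theta(\norm{\bP}^2-p_0^2), & \text{for the vehicle}.
  \end{cases}
\end{equation}
Following \cite{BlChLeMa2001,CoOh1}, we take $\bff=\mathcal{N}\by$ with a negative-definite matrix $\mathcal{N}$.
Then $\dot{\mathcal{E}}\le0$, with equality exactly where $\by=\bzero$.

These feedbacks include those of \cite[\S6]{CoOh1}.
For the top, their gain $c>0$ corresponds to $\theta=cI_1/a-1$, and their requirement $\varrho>m^2l^2/((1+c)I_1)$ is $\theta>0$.
For the vehicle, their choice is $\theta=(\mathcal{K}-m_2)^{-3}v_0^{-2}$.

LaSalle's principle~\cite{La1960}, \cite[\S4.2]{Kh2002} says that, when $\dot{\mathcal{E}}\le0$, a solution that is bounded for $t\geq0$ approaches its $\omega$-limit set, which is nonempty, invariant, and contained in $\{\dot{\mathcal{E}}=0\}$.
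So we need only examine solutions along which $\by\equiv\bzero$, and hence $\bff\equiv\bzero$.
Along these, $ml\,\bchi\cdot\dot\bP=ml\,\bchi\cdot(\bP\times\bOmega)=\bP\cdot\bb$, and therefore
\begin{equation}\label{eq:key}
  P_3\equiv0\quad\Longrightarrow\quad\bP\cdot\bb\equiv0 .
\end{equation}

\subsection{Asymptotic Stabilization of Heavy Top on Movable Base}
\begin{proposition}\label{prop:top-asymptotic}
Consider the Lagrange top with $0<\varrho<m^2l^2/I_1$, $\theta>0$, and $\bff=\mathcal{N}\by$.
Every solution of \eqref{eq:closed} whose initial state satisfies $\norm{\bGamma}=1$ and
\begin{equation}\label{eq:basin}
  \theta W+\norm{\bP}^2/\varrho<4\theta\,\mgl
\end{equation}
converges to $(\Omega_3(0)\bE_3,\bzero,\bE_3)$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Take $\Omega_0=\Omega_3(0)$ in \eqref{eq:Etop}.
The solution remains in the compact set $\{\mathcal{E}\le\mathcal{E}|_{t=0}\}$.
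Along any solution in its $\omega$-limit set, $\bP=-\theta\bb$.
Thus $P_3\equiv0$, and \eqref{eq:key} gives $\bb=\bzero$.
It follows that $\bP=\bv=\bzero$, $\bOmega=\Omega_0\bE_3$, and $\bPi=I_3\Omega_0\bE_3$.
The first equation of \eqref{eq:closed} now gives $\bGamma=\pm\bE_3$.
The minus sign would make $\mathcal{E}=4\theta\,\mgl$, which \eqref{eq:basin} excludes.
\end{proof}

Condition \eqref{eq:basin} defines an open neighborhood of all the upright equilibria, so this contains the local statement of \cite[\S6.2]{CoOh1}.

\subsection{Asymptotic Stabilization of Underwater Vehicle}
\begin{proposition}[{cf.\ \cite[\S6.3]{CoOh1}}]
Consider the bottom-heavy vehicle with \eqref{eq:gain}, $v_0\ne0$, $\theta>0$, and $\bff=\mathcal{N}\by$.
Then $(\bzero,v_0\bE_2,\bE_3)$ is a locally asymptotically stable equilibrium of \eqref{eq:closed} on the set $\norm{\bGamma}=1$.
\end{proposition}

\begin{proof}
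The equilibrium is stable because $\dot{\mathcal{E}}\le0$.
Solutions that start close enough to it therefore stay in a compact set on which $\mu<0$, $p_0P_2>0$, and $\Gamma_3>0$.
It suffices to show that a solution in this set with $\by\equiv\bzero$ is the equilibrium.

Along such a solution $\norm{\bP}$ is constant by \eqref{eq:rates}, and hence so is $\mu$.
From $\bv=\mu\bP$ and $\bb=\bP-\rho\bv$ we get
\[
  b_i=d_iP_i,\qquad\text{with constants } d_i:=1-\mu\rho_i \text{ satisfying } d_1,d_3>1>d_2 .
\]
As $b_3=0$, we have $P_3\equiv0$, and \eqref{eq:key} gives $d_1P_1^2+d_2P_2^2=0$.
Since $P_1^2+P_2^2$ is constant and $d_1\neq d_2$, both $P_1^2$ and $P_2^2$ are constant.
By continuity $\bP$ is constant, and so are $\bv$, $\bb$, $\Omega_1$, and $\Omega_2$.
Moreover $0=\dot P_1=P_2\Omega_3$, so $\Omega_3=0$.

Now $\bPi$ is constant, and the first equation of \eqref{eq:closed} reduces to $\mgl\,\bchi\times\bGamma=\bPi\times\bOmega$.
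Hence $\Gamma_1$ and $\Gamma_2$ are constant.
Their derivatives are $-\Gamma_3\Omega_2$ and $\Gamma_3\Omega_1$, so $\bOmega=\bzero$, and the reduced equation gives $\bGamma=\bE_3$.
Finally, $\bb=\bzero$ forces $P_1=0$ and $d_2=0$.
By \eqref{eq:y}, $d_2=0$ means that $\norm{\bP}^2=p_0^2$.
Thus $\bP=p_0\bE_2$ and $\bv=v_0\bE_2$.
\end{proof}

\subsection{Swinging Up the Spherical Pendulum}
In \cite[\S6.4]{CoOh1} the spherical pendulum is modeled as the top with $I_1=I_2=ml^2$ and $\Omega_3=0$, and a simulation shows it swinging up from rest near the hanging position.
The value of $I_3$ plays no role on the invariant set $\Omega_3=0$, so Proposition~\ref{prop:top-asymptotic} applies.
At a state of rest, \eqref{eq:basin} reads $\norm{\bGamma-\bE_3}<2$, that is, $\bGamma\ne-\bE_3$.
Hence, for $0<\varrho<m$, $\theta>0$, and negative-definite $\mathcal{N}$, the system released from rest in any position other than the hanging one converges to the upright equilibrium.

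\end{document}
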